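\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Retr}{Retr}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\sym}{sym}
\newcommand{\St}{\mathrm{St}}

\begin{document}

\title{A Short Proof of the Complexity of Cubic Regularized Newton's Method over Compact Submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of J.~Zhang and S.~Zhang: on a compact submanifold, and with any retraction, the cubic regularized Newton's method returns a second-order $\epsilon$-stationary point after $\cO(1/\epsilon^{3/2})$ iterations. The proof extends the tangent projection to the ambient space and makes two Euclidean Taylor expansions. It needs no parallel transport, no inversion of the differential of the retraction, and no small-step threshold. We also correct an exponent in the original iteration bound, and compute all the constants of our bound for the Stiefel manifold.
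\end{abstract}

\noindent{\bf Keywords:} Riemannian optimization, cubic regularization, retraction, iteration complexity, Stiefel manifold.

\section{Introduction}\label{sec:intro}

Eigenvalue problems, principal component analysis and low-rank semidefinite programming all lead to the model
\begin{equation}\label{prob}
\min\ f(x),\quad\mbox{subject to } x\in\cM,
\end{equation}
where $\cM$ is a compact submanifold of a Euclidean space $\cE$. As \eqref{prob} is non-convex, one looks for a point that nearly satisfies the first- and second-order optimality conditions. Without constraints, the cubic regularized Newton's method of Nesterov and Polyak \cite{NP} finds such a point in $\cO(1/\epsilon^{3/2})$ iterations. Their argument is that a step of length $r$ lowers $f$ by a multiple of $r^3$, and ends at a point where the gradient is $\cO(r^2)$ and the negative curvature is $\cO(r)$. Zhang and Zhang \cite[Theorem 3.2]{ZZ} obtained the same rate for \eqref{prob}, with a retraction that need not be of second order.

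The difficulty on a manifold is that consecutive gradients and Hessians live in different tangent spaces. There are two established ways to compare them. The first goes through the pullback $f\circ\Retr(x,\cdot)$. In \cite{ZZ}, the new gradient is recovered from that of the pullback by inverting the differential of the retraction, which is possible for small steps. The smallest Hessian eigenvalue is then followed by a covering argument and a spectral perturbation theorem. The independent work of Agarwal, Boumal, Bullins and Cartis \cite{ABBC} also inverts the differential when the retraction is general, and Gutman and Lobo \cite{GL} impose a similar condition on a vector transport. Both assume a second-order retraction for their second-order guarantees.

The second way goes through parallel transport. It is taken in \cite{ABBC} for the exponential map, and by Zhang and Jiang \cite{ZJ} for general retractions, which they compare with the exponential map. To apply it to \eqref{prob}, one must further show that the Riemannian Hessian is Lipschitz under parallel transport; see \cite[Lemma 3.2]{ZT}. We stress that \cite{ABBC,GL,ZJ} treat adaptive methods, inexact subproblems and non-compact manifolds, none of which is pursued here.

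In this paper, we prove the theorem of \cite{ZZ} without either comparison. We write the gradient at the new point $y$ as a Euclidean Taylor expansion, and then project onto the tangent space \emph{at $y$}. This projection fixes the vector to be estimated, turns the Jacobian into the Hessian, and has norm at most one. Hence nothing has to be inverted. The Hessians are compared as matrices on $\cE$, and the decrease of $f$ is a calculation in one variable. The entire proof consists of Section~\ref{sec:basics} and Section~\ref{sec:main}. It keeps the algorithm and the output rule of \cite{ZZ}, covers every regularization parameter allowed there, and has no counterpart of the two small-step terms in the original bound.

Several ingredients are borrowed. The counting argument and Lemma~\ref{lem:sub} are from \cite{NP}. From \cite{ZZ} we take the projected Hessian matrix, and the observation that the gradient is bounded by a multiple of the step length, which absorbs the error of a first-order retraction. Differentiating an extended projection is a standard way to compute Hessians \cite{AMT,Boumal}. Regularity along rays is used in \cite{ABG}, and the retraction bounds in \eqref{eq:ray} appear in \cite{BAC}. Relatives of our gradient estimate \eqref{eq:grad}, based on parallel transport, are \cite[Proposition 2]{ABBC} and \cite[Proposition 2]{ZJ}.

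\textbf{Organization.} Section~\ref{sec:basics} fixes the setting and the constants. Section~\ref{sec:algo} proves the complexity bound and relates it to the statement in \cite{ZZ}. Section~\ref{sec:stiefel} treats the Stiefel manifold, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} shows that one exponent printed in \cite{ZZ} has to be corrected.

\textbf{Notations.} The symbol $\|\cdot\|$ stands for the Euclidean norm on $\cE$ and for the induced norm of linear maps. The operators $\nabla$, $\nabla^2$ and $\mathrm{D}$ are the Euclidean gradient, Hessian and differential. The convex hull of $\cM$ is $\Conv(\cM)$.

\section{Riemannian Optimization}\label{sec:basics}

We recall the definitions (see \cite{AMS,Boumal}), and then obtain all the constants we need from compactness.

\subsection{Submanifolds and Optimality Conditions}

For $x\in\cM$, let $P(x)$ be the orthogonal projection of $\cE$ onto the tangent space $\cT_x\cM$. The Riemannian gradient and Hessian are
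$$\grad f(x)=P(x)\nabla f(x),\qquad \Hess f(x)[\xi]=P(x)\,\mathrm{D}\grad f(x)[\xi],\quad \xi\in\cT_x\cM,$$
and the latter is self-adjoint on $\cT_x\cM$. A point $x$ is \emph{second-order $\epsilon$-stationary} if
$$\|\grad f(x)\|\le\epsilon\quad\mbox{and}\quad \langle\Hess f(x)[\xi],\xi\rangle\ge-\sqrt{\epsilon}\,\|\xi\|^2,\ \ \forall\xi\in\cT_x\cM.$$
A \emph{retraction} is a smooth map $\Retr:\cT\cM\to\cM$ with $\Retr(x,0)=x$ and $\frac{d}{dt}\Retr(x,t\xi)|_{t=0}=\xi$. We fix one, and work under the hypotheses of \cite{ZZ}.

\begin{assumption}\label{ass}
The set $\cM$ is a compact smooth submanifold of $\cE$. The function $f:\cE\to\R$ is twice continuously differentiable, and $\nabla^2f$ is Lipschitz on $\Conv(\cM)$.
\end{assumption}

As in \cite{ZZ}, put
$$G=\max_{x\in\cM}\|\nabla f(x)\|,\qquad k_B=\max_{x\in\cM}\|\Hess f(x)\|,\qquad R=3k_B+3\sqrt G.$$
We suppose $G>0$, since otherwise $\grad f$ and $\Hess f$ vanish identically.

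\subsection{The Extended Projection}

Where $\cM$ is given by a local equation whose Jacobian $A$ has full row rank, we have $P=I-A^\top(AA^\top)^{-1}A$, and this formula is also smooth off $\cM$. By a partition of unity, $P$ therefore extends to a smooth matrix-valued function on $\cE$. Fix any such extension; its values off $\cM$ need not be projections. Define on $\cE$
$$g=P\nabla f,\qquad J=\mathrm{D}g,\qquad H=PJ,\qquad B=PJP.$$
By the product rule,
\begin{equation}\label{eq:J}
J(x)v=\mathrm{D}P(x)[v]\,\nabla f(x)+P(x)\nabla^2f(x)v.
\end{equation}
Every factor here is bounded and Lipschitz on the compact convex set $\Conv(\cM)$. So there is a constant $\Lambda$ such that
\begin{equation}\label{eq:Lambda}
\|J\|\le\Lambda,\ \mbox{ and }\ J,\ H,\ B\ \mbox{ are $\Lambda$-Lipschitz, on }\Conv(\cM).
\end{equation}
For $x\in\cM$ we have $g(x)=\grad f(x)$, and both $H(x)$ and $B(x)$ agree with $\Hess f(x)$ on $\cT_x\cM$. The matrix $B(x)$ vanishes on the normal space, so it is symmetric and $\|B(x)\|\le k_B$.

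\subsection{The Retraction along a Ray}

For $x\in\cM$ and a unit vector $u\in\cT_x\cM$, let $c(t)=\Retr(x,tu)$ and $\varphi(t)=f(c(t))$. The triples $(x,u,t)$ with $0\le t\le R$ form a compact set, on which $c'$, $c''$ and $c'''$ are bounded. In particular,
\begin{equation}\label{eq:phi}
\varphi''=\langle\nabla^2f(c)c',c'\rangle+\langle\nabla f(c),c''\rangle
\end{equation}
is Lipschitz in $t$, uniformly in $(x,u)$. Thus there are constants $L_1,L_2,L$ such that, for all these triples,
\begin{equation}\label{eq:ray}
\|c(t)-x\|\le L_1t,\qquad \|c(t)-x-tu\|\le L_2t^2,\qquad |\varphi''(t)-\varphi''(0)|\le Lt.
\end{equation}
From now on $\Lambda,L_1,L_2,L$ are any constants satisfying \eqref{eq:Lambda} and \eqref{eq:ray}, and
$$K=\Lambda\left(L_1+\tfrac12L_1^2+L_2\right).$$

\section{Cubic Regularized Newton's Method}\label{sec:algo}

\subsection{The Algorithm and Its Complexity}\label{sec:main}

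We first estimate the value, the gradient and the Hessian after a step.

\begin{proposition}\label{prop:step}
Let $x\in\cM$, let $\xi\in\cT_x\cM$ have length $r\le R$, and let $y=\Retr(x,\xi)$. Then
\begin{align}
f(y)-f(x)&\le\langle g(x),\xi\rangle+\tfrac12\langle B(x)\xi,\xi\rangle+L_2\|g(x)\|r^2+\tfrac L6r^3,\label{eq:value}\\
\|g(y)\|&\le\|g(x)+B(x)\xi\|+Kr^2,\label{eq:grad}\\
B(y)&\succeq B(x)-KrI.\label{eq:hess}
\end{align}
\end{proposition}

\begin{proof}
Write $\xi=ru$ with $u$ a unit tangent vector. Since $c'$ is tangent to $\cM$, we have $\varphi'=\langle g(c),c'\rangle$, and so
\begin{equation}\label{eq:phi0}
\varphi'(0)=\langle g(x),u\rangle,\qquad \varphi''(0)=\langle B(x)u,u\rangle+\langle g(x),c''(0)\rangle.
\end{equation}
Letting $t\to0$ in the second bound of \eqref{eq:ray} gives $\|c''(0)\|\le2L_2$. Integrating the third bound twice over $[0,r]$ now gives \eqref{eq:value}.

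Next, expand $g$ about $y$ along the straight segment from $y$ to $x$. By \eqref{eq:Lambda},
$$g(y)=g(x)+J(y)\xi+e,\qquad \|e\|\le\tfrac\Lambda2\|y-x\|^2+\Lambda\|y-x-\xi\|\le\Lambda\left(\tfrac12L_1^2+L_2\right)r^2.$$
Apply $P(y)$. As $P(y)g(y)=g(y)$ and $P(y)J(y)=P(y)H(y)$, we get
\begin{equation}\label{eq:key}
g(y)=P(y)\big(g(x)+H(y)\xi+e\big).
\end{equation}
Here $\|P(y)\|\le1$, and $H(y)\xi$ is within $\Lambda L_1r^2$ of $H(x)\xi=B(x)\xi$. This proves \eqref{eq:grad}.

Finally, $\|B(y)-B(x)\|\le\Lambda L_1r\le Kr$, which gives \eqref{eq:hess}.
\end{proof}

For $\sigma>0$, the method of \cite{ZZ} repeatedly minimizes the cubic model
$$m_x(\xi)=f(x)+\langle g(x),\xi\rangle+\tfrac12\langle B(x)\xi,\xi\rangle+\tfrac\sigma6\|\xi\|^3$$
over $\cT_x\cM$. Minimizing over $\cE$ is equivalent, since a normal component only increases the cubic term.

\begin{algorithm2e}[H]
\caption{The cubic regularized Riemannian Newton's method of \cite{ZZ}}\label{algo}
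{\it Input:} $x_0\in\cM$, a parameter $\sigma>0$ and an integer $T\ge1$.\\
\For{$k=0,1,\dots,T-1$}{
Let $\xi_k$ be a global minimizer of $m_{x_k}$ over $\cT_{x_k}\cM$.\\
Set $x_{k+1}=\Retr(x_k,\xi_k)$.
}
{\it Output:} $x_{k^*+1}$, where $\xi_{k^*}$ is a shortest vector among $\xi_0,\dots,\xi_{T-1}$.
\end{algorithm2e}

The optimality conditions of the subproblem are classical \cite{NP}. We include the usual argument.

\begin{lemma}\label{lem:sub}
If $\xi$ minimizes $m_x$ over $\cT_x\cM$ and $\lambda=\frac\sigma2\|\xi\|$, then
\begin{equation}\label{eq:opt}
(B(x)+\lambda I)\xi=-g(x),\qquad B(x)+\lambda I\succeq0.
\end{equation}
\end{lemma}

\begin{proof}
The equation says that $\nabla m_x(\xi)=0$. For tangent $\eta$ with $\|\eta\|=\|\xi\|$, it gives
$$0\le m_x(\eta)-m_x(\xi)=\tfrac12\big\langle(B(x)+\lambda I)(\eta-\xi),\eta-\xi\big\rangle.$$
If $\xi\ne0$, the multiples of these chords $\eta-\xi$ are dense in $\cT_x\cM$, so $B(x)+\lambda I\succeq0$ there. If $\xi=0$, this is the second-order necessary condition at $0$. On the normal space the matrix equals $\lambda I$.
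\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\underline f$ be a lower bound of $f$ on $\cM$, and let $\epsilon>0$. Suppose that $\sigma\ge1$ and
$$\tau:=\sigma-8L_2k_B-L_2\sqrt{8\sigma G}-\tfrac23L>0,$$
and put $\mu=K+\sigma/2$. If
\begin{equation}\label{eq:T}
T\ge\frac{4(f(x_0)-\underline f)}{\tau}\cdot\frac{\max\{\mu^{3/2},\mu^3\}}{\epsilon^{3/2}},
\end{equation}
then Algorithm~\ref{algo} returns a second-order $\epsilon$-stationary point.
\end{theorem}

\begin{proof}
Consider any iteration, and abbreviate $g=g(x_k)$, $B=B(x_k)$, $\xi=\xi_k$, $r=\|\xi\|$ and $\lambda=\sigma r/2$. By \eqref{eq:opt} we have $\lambda r\le G+k_Br$, that is, $\lambda^2\le\sigma G/2+k_B\lambda$. Hence $\lambda\le k_B+\sqrt{\sigma G/2}$, and therefore
\begin{equation}\label{eq:size}
r\le\frac{2k_B}{\sigma}+\sqrt{\frac{2G}{\sigma}}\le R,\qquad
\|g\|\le(k_B+\lambda)r\le\Big(2k_B+\sqrt{\sigma G/2}\Big)r.
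\end{equation}
Again by \eqref{eq:opt},
$$\langle g,\xi\rangle+\tfrac12\langle B\xi,\xi\rangle=-\tfrac12\langle(B+\lambda I)\xi,\xi\rangle-\tfrac\lambda2r^2\le-\tfrac\sigma4r^3,$$
while $\|g+B\xi\|=\frac\sigma2r^2$ and $B\succeq-\frac\sigma2rI$. The three estimates of Proposition~\ref{prop:step} thus become
\begin{equation}\label{eq:three}
f(x_k)-f(x_{k+1})\ge\tfrac\tau4r^3,\qquad \|g(x_{k+1})\|\le\mu r^2,\qquad B(x_{k+1})\succeq-\mu rI.
\end{equation}
Summing the first over $k$ yields
\begin{equation}\label{eq:short}
\|\xi_{k^*}\|^3\le\frac{4(f(x_0)-\underline f)}{\tau T}.
\end{equation}
By \eqref{eq:T}, this gives $\mu\|\xi_{k^*}\|^2\le\epsilon$ and $\mu\|\xi_{k^*}\|\le\sqrt\epsilon$. The other two estimates in \eqref{eq:three}, at $k=k^*$, finish the proof.
\end{proof}

\subsection{Comparison with the Original Constants}\label{sec:compare}

We now check that nothing in \cite[Theorem 3.2]{ZZ} has been lost. Let $\hat f_x=f\circ\Retr(x,\cdot)$ be the pullback to $\cT_x\cM$. That theorem is phrased with constants $L_1,L_2$ as in \eqref{eq:ray}, and with positive constants $L_H^R,C_g,D,d_\cM$ such that, for $x,y\in\cM$ and $\xi\in\cT_x\cM$,
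\begin{align}
\|\nabla^2\hat f_x(\xi)-\nabla^2\hat f_x(0)\|&\le L_H^R\|\xi\| &&\mbox{if }\|\xi\|\le R,\label{eq:LH}\\
\|\grad f(\Retr(x,\xi))\|&\le2\|\nabla\hat f_x(\xi)\| &&\mbox{if }\|\xi\|\le C_g,\label{eq:Cg}\\
|\lambda_{\min}(\Hess f(x))-\lambda_{\min}(\Hess f(y))|&\le D\|x-y\| &&\mbox{if }\|x-y\|\le d_\cM.\label{eq:D}
\end{align}
Set
$$\tau_1=\sigma-10L_2k_B-6L_2\sqrt{\sigma G}-\tfrac23L_H^R,\qquad \tau_2=\sigma+L_H^R+10L_2k_B+6L_2\sqrt{\sigma G}.$$
The condition on $\sigma$ in \cite{ZZ} is equivalent to $\sigma>1$ and $\tau_1>0$. The condition on $T$ is
\begin{equation}\label{eq:TZZ}
T\ge\frac{4(f(x_0)-\underline f)}{\tau_1}\cdot\max\left\{\frac1{C_g^3},\ \Big(\frac{L_1}{d_\cM}\Big)^3,\ \frac{(DL_1+\sigma/2)^q}{\epsilon^{3/2}},\ \frac{\tau_2^{3/2}}{\epsilon^{3/2}}\right\}.
\end{equation}
The exponent is printed as $q=3/2$, but the last step of the proof in \cite{ZZ} requires $q=3$. With $q=3/2$ the statement is false, as Appendix~\ref{app} shows. The slip does not affect the order in $\epsilon$, and we read \eqref{eq:TZZ} with $q=3$.

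Since $\varphi''(t)=\langle\nabla^2\hat f_x(tu)u,u\rangle$, we may take $L=L_H^R$. Then $\tau\ge\tau_1$, so Theorem~\ref{thm:main} covers every $\sigma$ allowed in \cite{ZZ}. Moreover, $\lambda_{\min}(\Hess f)$ is the smallest eigenvalue of the Lipschitz matrix function $B+k_B(I-P)$ on $\cM$, so \eqref{eq:D} holds for all large $D$, whatever $d_\cM$ is. Choose such a $D$ with $DL_1\ge\max\{K,\frac12\}$. Then the third term of \eqref{eq:TZZ} alone implies \eqref{eq:T}. For this choice, Theorem~\ref{thm:main} gives the original theorem with three of its four terms deleted.

Other admissible values of the constants may make \eqref{eq:TZZ} smaller than \eqref{eq:T}. To cover them as well, one combines \eqref{eq:short} with the defining inequalities \eqref{eq:LH}--\eqref{eq:D}, as in the closing step of \cite{ZZ}.

\begin{corollary}\label{cor:ZZ}
For any constants satisfying \eqref{eq:LH}--\eqref{eq:D}, if $\sigma>1$, $\tau_1>0$ and \eqref{eq:TZZ} holds with $q=3$, then Algorithm~\ref{algo} returns a second-order $\epsilon$-stationary point.
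\end{corollary}

\begin{proof}
Use the abbreviations of the last proof at $k=k^*$, with $x=x_{k^*}$ and $y=x_{k^*+1}$. By \eqref{eq:short} and $\tau\ge\tau_1$, we have $r\le C_g$, $L_1r\le d_\cM$, $(DL_1+\sigma/2)r\le\sqrt\epsilon$ and $\tau_2r^2\le\epsilon$. So \eqref{eq:opt} and \eqref{eq:D} give $\lambda_{\min}(\Hess f(y))\ge-\sqrt\epsilon$. By \eqref{eq:phi0}, $\nabla\hat f_x(0)=g$ and $\|\nabla^2\hat f_x(0)-\Hess f(x)\|\le2L_2\|g\|$. Hence \eqref{eq:Cg}, \eqref{eq:LH} and \eqref{eq:size} give
\[
\|g(y)\|\le2\|g+B\xi\|+4L_2\|g\|r+L_H^Rr^2\le\tau_2r^2\le\epsilon.\qedhere
\]
\end{proof}

\section{The Case of Stiefel Manifolds}\label{sec:stiefel}

Let $\cE=\R^{n\times p}$ with the Frobenius norm, and let $\cM=\St_{n,p}=\{X:X^\top X=I\}$ carry the polar retraction $\Retr(X,Z)=(X+Z)(I+Z^\top Z)^{-1/2}$. Let $\ell_H$ be the Lipschitz constant of $\nabla^2f$ on $\Conv(\cM)$, and let $\ell_f$ and $\bar G$ be the maxima of $\|\nabla^2f\|$ and $\|\nabla f\|$ on that set. Two appendices of \cite{ZZ} are devoted to the values $L_H^R=13.66G+12.55\ell_f+4\ell_H$ and $C_g=1/8.62$. Theorem~\ref{thm:main} involves the retraction only along rays, which makes its constants much easier to find. The values of $L_1$ and $L_2$ below are known from \cite{JMSZ}.

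\begin{proposition}
For the polar retraction on $\St_{n,p}$, one may take
$$L_1=1,\qquad L_2=\tfrac12,\qquad L=3G+3\ell_f+\ell_H,\qquad K=20\bar G+16\ell_f+2\ell_H.$$
\end{proposition}

\begin{proof}
Let $c(t)=\Retr(X,tU)$ with $\|U\|=1$. Multiplying $X$ and $U$ on the right by an orthogonal matrix preserves the norms of the derivatives of $c$. To bound them, we may thus assume that $U^\top U=\mathrm{diag}(s_1^2,\dots,s_p^2)$, with $s_j\ge0$ and $\sum_js_j^2=1$. As $X^\top U$ is skew-symmetric, the $j$th columns of $X$ and $U$ are orthogonal. So the $j$th column of $c(t)$ is an isometric copy of the plane curve $\gamma(s_jt)$, where $\gamma(t)=(1+\mathrm it)/\sqrt{1+t^2}$. From $\gamma'=\mathrm i\gamma/(1+t^2)$ we find
$$|\gamma'|\le1,\qquad|\gamma''|=\frac{\sqrt{1+4t^2}}{(1+t^2)^2}\le1,\qquad|\gamma'''|=\frac{3\sqrt{1+4t^4}}{(1+t^2)^3}\le3.$$
Summing squares over the columns gives $\|c'\|\le1$, $\|c''\|\le1$ and $\|c'''\|\le3$. Together with \eqref{eq:phi}, this yields $L_1$, $L_2$ and $L$.

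The projection is the polynomial $P(X)V=V-X\sym(X^\top V)$, where $\sym(A)=\frac12(A+A^\top)$, and it serves as its own extension. On $\Conv(\cM)$ the spectral norm $\|X\|_2$ is at most $1$. There $\|P(X)\|\le1$, because $P(X)$ is self-adjoint and $\langle P(X)V,V\rangle=\|V\|^2-\|\sym(X^\top V)\|^2$. The derivative
$$\mathrm DP(X)[W]V=-W\sym(X^\top V)-X\sym(W^\top V)$$
is linear in $X$ and has norm at most $2\|X\|_2\|W\|\|V\|$. So $\mathrm DP$ is bounded by $2$ and is $2$-Lipschitz. By \eqref{eq:J}, $\|J\|\le2\bar G+\ell_f$, and $J$ has Lipschitz constant at most $2\bar G+4\ell_f+\ell_H$. Each further factor $P$ adds at most $2(2\bar G+\ell_f)$ to this constant. Hence $\Lambda=10\bar G+8\ell_f+\ell_H$ satisfies \eqref{eq:Lambda}, and $K=2\Lambda$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In this paper, we derived the three inequalities \eqref{eq:three} of the Nesterov--Polyak analysis on a compact submanifold by Euclidean calculus. The change of tangent space is handled by the single identity \eqref{eq:key}. The constant $K$ depends on the embedding and on the extension of $P$, so the analyses in \cite{ABBC,GL,ZJ} remain the appropriate ones when intrinsic constants are wanted. Since Proposition~\ref{prop:step} does not depend on how the step is chosen, it may also shorten the analysis of other Newton-type methods on submanifolds.

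\appendix

\section{A Counterexample to \eqref{eq:TZZ} with $q=3/2$}\label{app}

Let $\cM$ be the unit circle with angular coordinate $\theta$, let the retraction be $\theta\mapsto\theta+\xi$, and let $f(a,b)=(1-a)^2$. On $\cM$ the objective is $h(\theta)=(1-\cos\theta)^2$. Its only critical points are $0$ and $\pi$, and $h''(\pi)=-4$. Take $\theta_0=\pi$, $\underline f=0$ and $\epsilon=1$, fix admissible constants, and let $\sigma\to\infty$. Then $\tau_1\sim\tau_2\sim\sigma$, so the least integer $T$ satisfying \eqref{eq:TZZ} with $q=3/2$ is $\cO(\sqrt\sigma)$.

We first show that the iterates stay away from $0$. Let $s_k\in[0,\pi]$ be the angular distance from $\theta_k$ to $0$. Then $|h'(\theta_k)|\le s_k^3$ and $|h''(\theta_k)|\le3s_k^2$. The derivation of \eqref{eq:size}, with these local bounds in place of $G$ and $k_B$, gives for large $\sigma$
$$|\xi_k|\le\frac{6s_k^2}{\sigma}+\sqrt{\frac{2s_k^3}{\sigma}}\le\frac{3s_k}{\sqrt\sigma}.$$
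Hence $s_k\ge\pi(1-3/\sqrt\sigma)^T$ for all $k\le T$, and this is bounded below by a positive constant independent of $\sigma$.

The first step minimizes $-2\xi^2+\frac\sigma6|\xi|^3$, so $|\xi_{k^*}|\le|\xi_0|=8/\sigma$. By \eqref{eq:opt},
$$|h'(\theta_{k^*})|\le(k_B+4)\cdot\frac8\sigma\to0.$$
As $\theta_{k^*}$ stays away from $0$, it tends to $\pi$ on the circle, and so does $\theta_{k^*+1}$. Therefore $h''(\theta_{k^*+1})\to-4<-\sqrt\epsilon$. For all large $\sigma$, the returned point is not second-order $\epsilon$-stationary.

\end{document}
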